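\documentclass[12pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{Minimax Off-Policy Evaluation and Learning from Realizability Alone, at Every Horizon, Coverage and Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the value of a policy can be estimated from $n$ logged transitions when all that is known is that the data cover the policy and that its value function lies in a given finite class. The error must then depend on the number of states $S$, but its rate has not been determined. For effective horizon $H$, concentrability $C$ and a class of log-cardinality $L\le S$, we show that the minimax error is
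$\sqrt{H^3C/n}+H^2C\sqrt{S}(KL)^{1/4}/n$, capped at $H$.
Here $K=\min\{S,n\}$ if the sampling distribution is unknown, and $K=\min\{S,n^2/(C^2S)\}$ if it is known. The same formula, with the first term multiplied by $\sqrt L$, is the minimax regret of offline policy optimization. The first term is sharp up to constants. The second is sharp up to a factor $S^{o(1)}$, which is polylogarithmic when $H\ge\log S$. Our estimator screens the class with a variance-adaptive second order statistic and then replays the data as episodes, in time linear in $n$ per candidate.
\end{abstract}

\section{Introduction}
Let $\pi$ be a deterministic policy in a Markov decision process (MDP) with $S$ states, rewards in $[0,1]$ and discount factor $\gamma$, and write $H=1/(1-\gamma)$. Off-policy evaluation asks for an estimate of the expected discounted return $J(\pi)$ from $n$ independent transitions
$$
(s_i,a_i)\sim\mu,\qquad (r_i,s_i')\sim P(\cdot\mid s_i,a_i),
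$$
where the sampling distribution $\mu$ is outside our control. Two assumptions are customary when $S$ is large. \emph{Concentrability} says that $\mu$ covers the discounted occupancy measure $d^\pi$. \emph{Realizability} says that the action-value function $Q^\pi$ lies in a known class $\cF$. In symbols,
\begin{equation}\label{eq:assume}
d^\pi\le C\mu\qquad\text{and}\qquad Q^\pi\in\cF.
\end{equation}
Offline policy optimization rests on the same two assumptions, with coverage of all policies and with the optimal function $Q^*$ in place of $Q^\pi$.

Much is known when more is assumed. Error bounds free of $S$ hold if $\cF$ is closed under the Bellman operator \citep{antos,chen}, if the density ratio $d^\pi/\mu$ is also realizable \citep{uehara}, or if $\mu$ dominates every transition distribution \citep{xiejiang}. At the other extreme, one may ignore $\cF$. The minimax regret of policy optimization is then $\sqrt{H^3CS/n}$ up to logarithmic factors \citep{li}.

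Under \eqref{eq:assume} alone, the known results are mostly negative. Confirming a conjecture of \citet{chen}, \citet{foster} proved that
\begin{equation}\label{eq:foster}
n\gtrsim S^{1/3}
\end{equation}
is necessary for either task, even if $|\cF|=2$, $C=16$ and $\mu$ is known. \citet{jia} showed that evaluation is governed by a concentrability coefficient of an aggregated model, which can be exponentially larger than $C$. \citet{liu} gave a lower bound of order $\sqrt S$ for optimization in the harder setting where only the optimal policy is covered. These results rule out bounds free of $S$. They do not say how much a realizable class helps, or how $S$ interacts with the horizon, the coverage and the accuracy.

We answer both questions. Write $L=\log|\cF|$, and let
\begin{equation}\label{eq:K}
K=\min\{S,\,n\}\ \text{ if $\mu$ is unknown},\qquad K=\min\Big\{S,\,\frac{n^2}{C^2S}\Big\}\ \text{ if $\mu$ is known}.
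\end{equation}
We construct an estimator $\widehat J$ and a policy $\widehat\pi$ such that
\begin{align}
|\widehat J-J(\pi)|&=O_p\bigg(\sqrt{\frac{H^3C}{n}}+\frac{H^2C\sqrt S\,(KL)^{1/4}}{n}\bigg),\label{eq:rate1}\\
J(\pi^*)-J(\widehat\pi)&=O_p\bigg(\sqrt{\frac{H^3CL}{n}}+\frac{H^2C\sqrt S\,(KL)^{1/4}}{n}\bigg).\label{eq:rate2}
\end{align}
For $L\le S$, we prove that both rates, capped at $H$, are minimax optimal jointly in $n$, $S$, $H$, $C$ and $L$. The first terms are matched up to an absolute constant, and the second term up to a factor of order $(\log S)^{12}\exp(6\sqrt{(\log S)/H})$.

In terms of sample size, evaluation to accuracy $\varepsilon$ costs $H^3C/\varepsilon^2$ transitions, plus
$$
\min\bigg\{\Big(\frac{H^2C}{\varepsilon}\Big)^{4/3}S^{2/3}L^{1/3},\ \frac{H^2CS^{3/4}L^{1/4}}{\varepsilon}\bigg\}
\quad\text{or}\quad
\min\bigg\{\frac{H^4C\sqrt{SL}}{\varepsilon^2},\ \frac{H^2CS^{3/4}L^{1/4}}{\varepsilon}\bigg\}
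$$
according as $\mu$ is unknown or known. So no single exponent replaces the one in \eqref{eq:foster}. Each of $1/2$, $2/3$ and $3/4$ is correct in its own regime. Knowledge of $\mu$ can save a polynomial factor when $n\ll CS$, and leaves the rate unchanged when $n\ge CS$. At high accuracy the number of states drops out, and realizability alone gives the optimal dependence $H^3$ on the horizon.

Our procedure has two stages. The first tests the Bellman equation by multiplying the residuals of distinct transitions that start at the same state-action pair. Such off-diagonal products were used by \citet{feng} to avoid double sampling, and by \citet{xy} and \citet{xyz} to estimate the Gram matrix of a sparsely observed unbalanced matrix before a refinement step. Normalizing such a statistic by observed counts is familiar from closeness testing \citep{chan,diak}. The right power of $H$ requires us to normalize by the local variance instead, and a stopping rule lets us do so without bias. The second stage joins logged transitions into episodes, as in \citet{fonteneau} and \citet{mandel}, and consults the selected function only when the data run out. We show that this happens in $O(S)$ episodes, whatever the horizon.

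The lower bound uses unreachable states in the manner of \citet{foster}, and heavily sampled decoys in the manner of \citet{batu}. We hide the reachable states behind a randomized product of permutations \citep{kilian}. We then match moments on Chebyshev nodes \citep[see, e.g.,][]{wu} at two levels, across states and across blocks of states. The second level is what makes the size of $\cF$ matter for the evaluation of a single policy. As in the main theorem of \citet{foster}, the hard sampling distributions are not generated by a behavior policy, and we make no claim of optimality for trajectory data.

Section \ref{sec:meth} describes the procedure, and Section \ref{sec:prelim} analyzes its two stages separately. The upper and lower bounds are stated in Section \ref{sec:main}. Section \ref{sec:proofs} contains the proofs, with three lemmas deferred to the Appendix.

\section{Methodology}\label{sec:meth}

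\subsection{Background and notation}
The discount factor, the initial distribution and the bound $C\ge1$ are known. Functions in $\cF$ take values in $[0,H]$. The occupancy measure is $d^\pi(s,a)=(1-\gamma)\sum_{h\ge0}\gamma^h\PP^\pi(s_h=s,a_h=a)$. Only the pairs in $\cX=\{(s,a):\pi(a|s)>0\}$ matter, and we assume $|\cX|\le S$. For a deterministic policy this holds with $S$ the number of states, however many actions there are. The letters $c,c_0,c_1,\ldots$ denote positive absolute constants, and $c$ may change from line to line.

We split the data into four batches whose sizes are independent Poisson$(n/8)$ variables. Their total exceeds $n$ with probability at most $e^{-n/6}$, in which case the output is arbitrary. Section \ref{sec:prelim} refers to the Poisson model in which the batches always exist. The numbers of transitions at $x\in\cX$ are then independent across pairs and batches, and are Poisson with mean
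$$\lambda_x=n\mu(x)/8.$$

We mark each transition independently as \emph{terminal} with probability $1-\gamma$. We also draw $a'\sim\pi(\cdot|s')$ and write $x'=(s',a')$. An \emph{episode} $x_0,x_1,\ldots$ is a run of $\pi$ up to its first terminal transition, and its payoff is $H$ times the reward of that transition. The expected payoff from $x_0=x$ is $Q^\pi(x)$. From the initial distribution the expected payoff is $J(\pi)$, and the expected number of visits to $x$ is $Hd^\pi(x)$.

For a candidate $f$, the residual of a transition at $x$ is
\begin{equation}\label{eq:xi}
\xi=\begin{cases} r-f(x)/H&\text{if the transition is terminal},\\ f(x')/H-f(x)/H&\text{otherwise}.\end{cases}
\end{equation}
Thus $|\xi|\le1$. Let $\Delta_f(x)=\EE(\xi\mid x)$ and $\sigma_f^2(x)=\EE(\xi^2\mid x)$. Then $H\Delta_f$ is the usual Bellman error, which vanishes for $f=Q^\pi$.

\subsection{Estimation via replay}
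Suppose that a candidate $f$ has been chosen. Algorithm \ref{alg:replay} simulates
$$T=\lfloor n/(64HC)\rfloor$$
episodes from the fourth batch, using each transition at most once. If $T=0$ it returns $0$.

\begin{algorithm}[htbp]
\caption{Replay}\label{alg:replay}
\begin{algorithmic}[1]
\State {\bf Input:} policy $\pi$, candidate $f$, and the fourth batch.
\For{$i=1,\ldots,T$}
\State Draw a state from the initial distribution and an action from $\pi$. Call the pair $x$.
\While{episode $i$ has no payoff}
\If{no unused transition at $x$ is left}
\State Call the episode \emph{truncated} and give it the payoff $f(x)$.
\Else
\State Use the next one. If it is terminal, give the payoff $Hr$. If not, set $x=x'$.
\EndIf
\EndWhile
\EndFor
\State Return the average payoff $\widehat J_\pi(f)$.
\end{algorithmic}
\end{algorithm}

\subsection{Second order screening}
The average of $\xi^2$ estimates $\sigma_f^2$ rather than $\Delta_f^2$, so we use products of residuals from different batches to choose $f$. Fix $x\in\cX$. From the residuals at $x$ in the first batch, compute the scale
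$$
W_x=1+\sum\xi^2+\Big|\sum\xi\Big|.
$$
Next, add up the residuals at $x$ in the second batch one at a time. Stop when none is left or when the sum first exceeds $2W_x$ in absolute value. Let $\psi_x$ be the final sum divided by $W_x$, so that $|\psi_x|\le3$. By optional stopping, $\EE\psi_x$ has the sign of $\Delta_f(x)$. Clipping the sum would not preserve this property.

Given a parameter $L\ge1$, put
$$
\beta=1\wedge\frac{n}{CS},\qquad t=t_0\Big(1\wedge\sqrt{L/K}\Big),\qquad
b_x=\begin{cases}1&\text{if $\mu$ is unknown},\\ \beta/\{1\wedge(\lambda_x\vee\beta)\}&\text{if $\mu$ is known},\end{cases}
$$
where $t_0\le1/6$ is the absolute constant of Lemma \ref{lem:mgf} below. Note that $b_x\le1$, and that $K=\beta^2S$ when $\mu$ is known. The screening statistic is
\begin{equation}\label{eq:U}
U_\pi(f)=\sum_{x\in\cX}U_x,\qquad U_x=\sum\log\big(1+tb_x\psi_x\xi\big),
\end{equation}
where the last sum runs over the residuals at $x$ in the third batch. To first order in $t$, and apart from the stopping, this is a weighted, decoupled $U$-statistic. The logarithm makes $e^{U_\pi(f)}$ the wealth from a series of bets that are fair when $f=Q^\pi$ \citep[see, e.g.,][]{waudby}. Algorithm \ref{alg:main} combines the two stages. It takes $O(n)$ operations per candidate.

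\begin{algorithm}[htbp]
\caption{Estimate of $J(\pi)$}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf Input:} the transitions, policy $\pi$, class $\cF$, and parameters $C$ and $L$.
\State Split the transitions into four batches and mark them.
\State Let $\widehat f$ minimize $U_\pi(f)$ over $f\in\cF$.
\State Return $\widehat J=\widehat J_\pi(\widehat f)$, computed by Algorithm \ref{alg:replay}.
\end{algorithmic}
\end{algorithm}

\section{Preliminary Bounds}\label{sec:prelim}
The two stages are linked by the part of the Bellman error that exceeds a multiple of the local second moment:
$$
\cE_\rho(f)=\sum_{x\in\cX}d^\pi(x)\big(|\Delta_f(x)|-\rho\,\sigma_f^2(x)\big)_+ .
$$
The second moments along an episode have a total of order one when the Bellman error is small. The allowance $\rho\sigma_f^2$ therefore costs no factor of $H$.

\subsection{Bounding the error of replay}
\begin{theorem}\label{th:replay}
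Assume that $d^\pi\le C\mu$ and $T\ge1$. For any fixed $f$, $\rho\in[0,1]$ and $z>0$, with probability at least $1-5e^{-z}$,
$$
|\widehat J_\pi(f)-J(\pi)|\le H\sqrt{\frac{z}{2T}}+\frac{14Hz}{T}+\min\bigg\{\frac{3HS}{T},\ \frac{12H\rho S}{T}+4H^2\cE_\rho(f)\bigg\}.
$$
If $f=Q^\pi$, the first term alone bounds the error with probability at least $1-2e^{-z}$, and no coverage is needed.
\end{theorem}

An arbitrary $f$ thus incurs a second order error of order $H^2CS/n$. A candidate with $\cE_\rho(f)\lesssim\rho CS/n$ reduces it by the factor $\rho$.

\subsection{Bounding the Bellman error after screening}
From here on we take
$$
\rho=(KL)^{1/4}/\sqrt S,
$$
so that the second term of \eqref{eq:rate1} equals $\rho H^2CS/n$.

\begin{theorem}\label{th:screen}
{\rm(i)} If $\|f-Q^\pi\|_\infty\le H/n$, then $\PP\{U_\pi(f)>L\}\le2e^{-L}$.

{\rm(ii)} There is an absolute constant $c_1$ with the following property. If $d^\pi\le C\mu$, $L\le K$ and $\cE_\rho(f)>c_1\rho CS/n$, then $\PP\{U_\pi(f)\le L\}\le e^{-L}$.
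\end{theorem}

\section{Performance Bounds}\label{sec:main}

\subsection{General risk bound}
\begin{theorem}\label{th:ope}
Assume that $d^\pi\le C\mu$ and that some $f\in\cF$ satisfies $\|f-Q^\pi\|_\infty\le H/n$. Let $\delta\in(0,1)$, and run Algorithm \ref{alg:main} with $L=\log(12|\cF|/\delta)$. With probability at least $1-\delta$,
$$
|\widehat J-J(\pi)|\le c\bigg(\sqrt{\frac{H^3C\log(12/\delta)}{n}}+\frac{H^2C\sqrt S\,(KL)^{1/4}}{n}\bigg).
$$
\end{theorem}

The tolerance $H/n$ allows infinite classes to be replaced by finite covers. For example, if $Q^\pi$ lies in a known linear space of dimension $k$, we may take $L=k\log(3n)+\log(12/\delta)$. Once $n\ge HCS^{3/2}L^{1/2}$ the first term dominates, and the bound depends on neither $S$ nor $\cF$.

\subsection{Policy optimization}
Let the MDP have $S$ states, and let $\pi_f$ be a deterministic greedy policy of $f$. Our first rule keeps the candidates with $U_{\pi_f}(f)\le L$ and returns the policy $\widehat\pi=\pi_f$ with the largest $\widehat J_{\pi_f}(f)$ among them. Our second rule is pessimistic, as in \citet{xie}. Given a finite class $\Pi$ of deterministic policies, it returns a maximizer $\breve\pi\in\Pi$ of
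$$
\underline J(\pi)=\min\{\widehat J_\pi(f):f\in\cF,\ U_\pi(f)\le L\}.
$$
Either rule returns an arbitrary policy if one of the sets involved is empty.

\begin{theorem}\label{th:opt}
Let $\varepsilon=c\{\sqrt{H^3CL/n}+H^2C\sqrt S(KL)^{1/4}/n\}$ for a large enough absolute constant $c$.

{\rm(i)} Assume that $Q^*\in\cF$ and that $d^{\pi_f}\le C\mu$ for all $f\in\cF$. If $L=\log(12|\cF|/\delta)$, then $J(\pi^*)-J(\widehat\pi)\le\varepsilon$ with probability at least $1-\delta$.

{\rm(ii)} Assume that $Q^\pi\in\cF$ for all $\pi\in\Pi$, and let $\pi^\circ\in\Pi$ satisfy $d^{\pi^\circ}\le C\mu$. If $L=\log(12|\Pi||\cF|/\delta)$, then $J(\pi^\circ)-J(\breve\pi)\le\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

\subsection{Minimax optimality}
The lower bounds hold under the strongest usual forms of both assumptions. Let $\Theta(\cF,C)$ be the set of pairs formed by an MDP with $S$ states and two actions and a sampling distribution $\mu$, such that $Q^\pi\in\cF$ for every policy $\pi$ and
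$$
\PP^\pi(s_h=s,\,a_h=a)\le C\mu(s,a)
$$
for all $s$, $a$, $h$ and all policies, stationary or not. Procedures are given the data, $\cF$, the initial distribution and all numerical parameters. They are given $\mu$ or not according to the two cases of \eqref{eq:K}.

\begin{theorem}\label{th:lower}
There are absolute constants $S_0,c>0$ with the following property. Let $S\ge S_0$, $\gamma\in[1/2,1)$, $C\ge10$, $n\ge1$ and $N\ge2$, with $L=\log N\le S$. For an integer $2\le D\le\log S$, put
$$
\Gamma=\frac{\gamma^D}{D^{10}}\min\bigg\{H,\ \frac{S^{-2/D}}{\log^2S}\cdot\frac{H^2C\sqrt S\,(KL)^{1/4}}{n}\bigg\}.
$$
Then, for a fixed deterministic policy $\pi$,
\begin{align*}
\sup_{|\cF|\le N}\ \inf_{\widetilde J}\ \sup_{\Theta(\cF,C)}\PP\Big\{|\widetilde J-J(\pi)|\ge c\min\big\{H,\sqrt{H^3C/n}\big\}+c\,\Gamma\Big\}&\ge\frac1{10},\\
\sup_{|\cF|\le N}\ \inf_{\widetilde\pi}\ \sup_{\Theta(\cF,C)}\PP\Big\{J(\pi^*)-J(\widetilde\pi)\ge c\min\big\{H,\sqrt{H^3CL/n}\big\}+c\,\Gamma\Big\}&\ge\frac1{10}.
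\end{align*}
\end{theorem}

To compare with the upper bounds, take $D=\lfloor\sqrt{(H\wedge\log S)\log S}\rfloor$. Since $\gamma\ge e^{-2/H}$,
$$
\Gamma\ge\frac{c\exp\big(-6\sqrt{(\log S)/H}\big)}{(\log S)^{12}}\,\min\bigg\{H,\ \frac{H^2C\sqrt S\,(KL)^{1/4}}{n}\bigg\}.
$$
The factor in front is $S^{-o(1)}$ uniformly in $n$, $H$, $C$ and $L$, and it is polylogarithmic when $H\ge\log S$. We do not determine the minimax risk within this factor.

\section{Proofs}\label{sec:proofs}
The standard inequalities that we use are collected in Appendix \ref{app:conc}.

\subsection{Proof of Theorem \ref{th:replay}}
\paragraph{Coupling.} Let $n_x$ be the number of transitions at $x$ in the fourth batch. No transition is used twice, so Algorithm \ref{alg:replay} can be realized as follows. Draw $T$ independent complete episodes, independently of the counts. Go through them in order, charging each step to the pair at which it is taken. Truncate an episode when it reaches a pair $x$ that has already been charged $n_x$ times. Given the counts and the earlier episodes, the time of truncation is a stopping time of the current episode.

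\begin{lemma}\label{lem:trunc}
If $d^\pi\le C\mu$, then with probability at least $1-2e^{-z}$ at most $3(S+z)$ episodes are truncated.
\end{lemma}

\paragraph{The stochastic error.} Suppose that $f=Q^\pi$. By the strong Markov property, each payoff has conditional mean $J(\pi)$ given the counts and the earlier episodes. The payoffs lie in $[0,H]$, so the Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:noise}
|\widehat J_\pi(Q^\pi)-J(\pi)|\le H\sqrt{z/(2T)}
\end{equation}
with probability at least $1-2e^{-z}$. This proves the last claim. For general $f$, put $u=|Q^\pi-f|/H\le1$, and let $\bar x_i$ be the pair at which episode $i$ is truncated. The paths do not depend on $f$, and hence
\begin{equation}\label{eq:bias}
|\widehat J_\pi(f)-\widehat J_\pi(Q^\pi)|\le\frac HT\sum_{i\ \rm truncated}u(\bar x_i).
\end{equation}

\paragraph{Bounding $u$.} For a function $\phi$ on $\cX$, let $\cG\phi(x)$ be the expectation of $\sum_h\phi(x_h)$ over an episode started at $x$. The residuals along such an episode add up to $r-f(x)/H$, where $r$ is the terminal reward. Therefore $u=|\cG\Delta_f|\le\cG|\Delta_f|$.

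Write the residual \eqref{eq:xi} as $\xi=y'-y$ with $y=f(x)/H$. Then $\xi^2=y'^2-y^2-2y\xi$. Along an episode, the terms $y'^2-y^2$ telescope to at most one. Taking expectations gives
$$
\cG\sigma_f^2\le1+2\,\cG|\Delta_f|.
$$
Let $\chi=(|\Delta_f|-\rho\sigma_f^2)_+$. It follows that $\cG|\Delta_f|\le\rho+2\rho\,\cG|\Delta_f|+\cG\chi$. If $\rho\le1/4$, this yields $u\le2\rho+2\cG\chi$. Because $u\le1$, we conclude that for every $\rho\in[0,1]$,
\begin{equation}\label{eq:u}
u\le4\rho+2\,(1\wedge\cG\chi).
\end{equation}

\paragraph{Combining the bounds.} Let $Y_i=1\wedge\cG\chi(\bar x_i)$ if episode $i$ is truncated, and $Y_i=0$ otherwise. By the strong Markov property, the conditional mean of $Y_i$ is at most the expected sum of $\chi$ over a complete episode, which is $H\cE_\rho(f)$. By \eqref{eq:chernoff}, $\sum_iY_i\le2TH\cE_\rho(f)+z$ with probability at least $1-e^{-z}$. On this event and that of Lemma \ref{lem:trunc}, the bounds $u\le1$ and \eqref{eq:u} show that the sum in \eqref{eq:bias} is at most
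$$
\min\big\{3(S+z),\ 12\rho(S+z)+4TH\cE_\rho(f)+2z\big\}.
$$
Together with \eqref{eq:noise}, this proves the theorem.

\subsection{Proof of Theorem \ref{th:screen}}
Define
$$
\alpha_x=\lambda_x\Delta_f(x),\qquad v_x=\lambda_x\sigma_f^2(x),\qquad w_x=1+v_x+|\alpha_x|,\qquad g_x=\alpha_x/\sqrt{w_x}.
$$

\paragraph{Proof of (i).} By \eqref{eq:pgf}, the conditional mean of $e^{U_\pi(f)}$ given the first two batches is $\exp(\sum_xtb_x\psi_x\alpha_x)$. We have $|tb_x\psi_x|\le1/2$. Also $|\Delta_f|\le2/n$, so that $\sum_x|\alpha_x|\le1/4$. Hence $\EE e^{U_\pi(f)}\le2$, and Markov's inequality gives the claim.

\paragraph{Proof of (ii).} We need a bound for the contribution of one pair.

\begin{lemma}\label{lem:mgf}
There are absolute constants $t_0\in(0,1/6]$ and $c_2,c_3>0$ such that, whenever $tb_x\le t_0$,
$$
\log\EE e^{-U_x}\le-c_2\,tb_x\,g_x^2+c_3\,t^2b_x^2(1\wedge\lambda_x)^2 .
$$
\end{lemma}

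We have $\sum_xb_x^2(1\wedge\lambda_x)^2\le K$. For unknown $\mu$ this holds because $\sum_x\lambda_x\le n$. For known $\mu$ it holds because $b_x(1\wedge\lambda_x)\le\beta$. Put $\Sigma=\sum_xb_xg_x^2$. The variables $U_x$ are independent, so
$$
\PP\{U_\pi(f)\le L\}\le\exp\big(L-c_2t\Sigma+c_3t^2K\big).
$$
Since $t=t_0\sqrt{L/K}$, this is at most $e^{-L}$ unless
\begin{equation}\label{eq:Sigma}
\Sigma\le c\sqrt{KL}=c\rho^2S .
\end{equation}
It remains to show that \eqref{eq:Sigma} implies $\cE_\rho(f)\le c_1\rho CS/n$. Note that $\rho\le1$ and $d^\pi(x)\le8C\lambda_x/n$.

{\it Case 1: $\mu$ is unknown or $\beta=1$.} Here $b_x=1$. From $|\alpha_x|=|g_x|\sqrt{w_x}\le\rho w_x/2+g_x^2/(2\rho)$ and $\rho\le1$, we get $|\alpha_x|\le\rho(1+v_x)+g_x^2/\rho$. Therefore
$$
\cE_\rho(f)\le\frac{8C}{n}\sum_x(|\alpha_x|-\rho v_x)_+\le\frac{8C}{n}\Big(\rho S+\frac\Sigma\rho\Big)\le\frac{c\rho CS}{n}.
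$$

{\it Case 2: $\mu$ is known and $\beta=n/(CS)<1$.} We use $w_x\le1+2\lambda_x$. If $\lambda_x\le\beta$, then $b_x=1$ and $\alpha_x^2\le3b_xg_x^2$. If $\lambda_x>\beta$, then
$$
b_xg_x^2\ge\frac{\beta\lambda_x^2\Delta_f(x)^2}{(1\wedge\lambda_x)(1+2\lambda_x)}\ge\frac{\beta\lambda_x\Delta_f(x)^2}{3}.
$$
The Cauchy--Schwarz inequality, applied to each of the two sets of pairs, gives
$$
\cE_\rho(f)\le\sum_xd^\pi(x)|\Delta_f(x)|\le\frac{8C}{n}\sqrt{3S\Sigma}+\sqrt{\frac{24C\Sigma}{n\beta}}\le\frac{c\rho CS}{n}.
$$

\subsection{Proof of Theorems \ref{th:ope} and \ref{th:opt}}
Take $z=\log(12/\delta)$ for Theorem \ref{th:ope} and $z=L$ for Theorem \ref{th:opt}. Errors never exceed $H$, so we may assume that $n\ge64HCz$. Then $T\ge n/(128HC)$, $z/T\le2$, and the batches exist with probability at least $1-e^{-z}$. If $K<L\wedge S$, then $\rho CS/n\ge C\sqrt{KS}/n\ge1$ by \eqref{eq:K}, and the claims are again trivial. So we may assume that $L\le K$ or $K=S<L$.

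Fix a policy with $d^\pi\le C\mu$. Call $f$ \emph{accurate} if $K=S<L$ or $\cE_\rho(f)\le c_1\rho CS/n$. By Theorem \ref{th:screen}(ii), a candidate that is not accurate has $U_\pi(f)\le L$ with probability at most $e^{-L}$. By Theorem \ref{th:replay}, an accurate candidate satisfies
\begin{equation}\label{eq:acc}
|\widehat J_\pi(f)-J(\pi)|\le\varepsilon_z:=c\big(\sqrt{H^3Cz/n}+\rho H^2CS/n\big)
\end{equation}
with probability at least $1-5e^{-z}$. When $K=S<L$ we have $\rho>1$, and \eqref{eq:acc} follows from the first entry of the minimum in that theorem.

For Theorem \ref{th:ope}, Theorem \ref{th:screen} shows that, outside an event of probability $3|\cF|e^{-L}$, we have $U_\pi(\widehat f)\le L$ and $\widehat f$ is accurate. The fourth batch is independent of $\widehat f$, so \eqref{eq:acc} applies to it. The failure probabilities add up to less than $\delta$.

For Theorem \ref{th:opt}(i), note that $Q^*$ is the value function of its own greedy policy, which is optimal. Outside an event of probability $9|\cF|e^{-L}\le\delta$, the candidate $Q^*$ is kept, and every kept $f$ satisfies \eqref{eq:acc} with $\pi=\pi_f$. The regret is then at most $2\varepsilon_L$.

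For part (ii), two statements hold outside an event of probability $11|\Pi||\cF|e^{-L}\le\delta$. First, every $\pi\in\Pi$ satisfies $U_\pi(Q^\pi)\le L$ and \eqref{eq:noise}, so that $\underline J(\pi)\le J(\pi)+\varepsilon_L$. Second, every $f$ with $U_{\pi^\circ}(f)\le L$ satisfies \eqref{eq:acc} for $\pi^\circ$, so that $\underline J(\pi^\circ)\ge J(\pi^\circ)-\varepsilon_L$. Hence $J(\breve\pi)\ge J(\pi^\circ)-2\varepsilon_L$.

\subsection{Proof of Theorem \ref{th:lower}}
It suffices to treat each of the two terms separately. Both constructions share the following frame.

The actions are $0$ and $1$, and $\pi$ always takes action $1$. There are two absorbing states $y^+$ and $y^-$ with rewards $1$ and $0$. The initial state is uniform on $m$ start states $o_1,\ldots,o_m$, which are never revisited. At $o_\ell$, action $0$ leads to $y^+$ or $y^-$ with equal probability, and action $1$ leads into a block of states governed by a sign $\zeta_\ell$. At every other state the two actions have the same effect. Consequently $Q^\pi=Q^*$ for all policies. Unused states are absorbing and unreachable, and all rewards not specified otherwise equal $1/2$.

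Write each value as $H(1+V)/2$. Then $V(y^\pm)=\pm1$, and at a state with reward $1/2$ the Bellman equation reads $V(s)=\gamma\EE V(s')$. In both constructions $Q^*$ will depend only on the signs, with $Q^*(o_\ell,1)=H/2+\zeta_\ell\varepsilon_0$ for some $\varepsilon_0>0$. We let $\cF$ consist of these $2^m$ functions. Then
\begin{equation}\label{eq:targets}
J(\pi)=\frac H2+\frac{\varepsilon_0}{m}\sum_\ell\zeta_\ell,\qquad J(\pi^*)-J(\widetilde\pi)=\varepsilon_0Z,
\end{equation}
where $Z\in[0,1]$ is the probability that $\widetilde\pi$ takes the wrong first action. Suppose that the signs are independent and uniform, and that flipping one of them changes the law of the data by at most $0.1$ in total variation. Then $\EE Z\ge0.45$, and so
\begin{equation}\label{eq:assouad}
\PP(Z\ge1/4)\ge1/4.
\end{equation}

\paragraph{The first term.} Let block $\ell$ be a single state. It moves to $y^\pm$ with probabilities $(1\pm\zeta_\ell\eta)/(2H)$ and otherwise stays put. Its value is $V=\zeta_\ell\eta\gamma/(1+\gamma)$, so $\varepsilon_0\ge H\eta/12$. Let $\mu$ give mass $1/(Cm)$ to each action at each such state. Divide the remaining mass, which is at least $4/5$, equally among $y^+$, $y^-$ and the set of start states, and uniformly within each. The coverage condition holds because $C\ge10$.

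Take $\eta=(1\wedge\sqrt{HCm/n})/20$. Flipping one sign gives a Kullback--Leibler divergence of at most $6n\eta^2/(HCm)\le0.015$. By Pinsker's inequality, the total variation is at most $0.1$. For evaluation, take $m=1$. Every estimator then errs by at least $\varepsilon_0$ with probability at least $0.45$ under one of the two signs. For optimization, take $m=\lfloor\log_2N\rfloor\wedge\lfloor S/4\rfloor\ge cL$ and apply \eqref{eq:assouad}.

\paragraph{The second term: parameters.} Set
$$
G_0=\lceil4\log(100S)\rceil,\quad G=8D^3G_0,\quad m=\lfloor\log_2N\rfloor\wedge\Big\lfloor\frac{S}{2DG}\Big\rfloor,\quad M=G\Big\lfloor\frac{S}{2DGm}\Big\rfloor .
$$
If $S_0$ is large, then $m\ge1\vee L/(4DG)$ and $S/(4D)\le mM\le S/(2D)$. With $\beta=1\wedge n/(CS)$ as before, set
$$
\lambda_0=\frac{(100S)^{-1/D}}{G},\quad\lambda=\lambda_0\wedge\beta,\quad \phi=\frac{\lambda HCS}{640D^4n},\quad q=1\wedge\phi,\quad p=1\wedge\frac1\phi .
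$$
Thus $q/p=\phi\le H$ and $p\ge1/H$. Finally, for a small absolute constant $c_0$ to be chosen below, set
$$
\rho_m=\frac{(Km)^{1/4}}{\sqrt S}\le1,\qquad\eta=\min\bigg\{\frac1{16D^2},\ \frac{c_0S^{-1/D}\rho_m}{D\beta p}\bigg\}.
$$

For $j=0,\ldots,4D-1$, define
$$
u_j=\frac12\sin^2\frac{\pi j}{4D},\qquad X_j=\cos\frac{\pi j}{2},
$$
where $\pi$ inside a trigonometric function is the usual constant. Then $u_0=0$ and $X_0=1$. For $j\ne0$ we have $u_j\ge1/(8D^2)\ge2\eta$, and for odd $j$ we have $X_j=0$. The even indices and the odd indices each correspond to $2D$ equally spaced points on a circle. On that circle, $u_j$ is a trigonometric polynomial of degree one and $X_j$ is the cosine of frequency $D$. A trigonometric polynomial of degree less than $2D$ averages to its constant term over either set of points. Hence
\begin{equation}\label{eq:moments}
\sum_{j\ \rm even}u_j^k=\sum_{j\ \rm odd}u_j^k\quad(0\le k\le D),\qquad\sum_{j\ \rm even}X_ju_j^k=0\quad(0\le k<D).
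\end{equation}

\paragraph{The blocks.} A block has a sign $\zeta$ and a nuisance parameter $\omega\in[D^{-2},1]$. It contains a waiting state, two absorbing states $z^\pm$ with rewards $(1\pm\zeta)/2$, and $M/G$ groups. Each group consists of $D$ layers of $G$ states, followed by $G$ states that we call \emph{cells}. In all we use $2+m\{4+(D+1)M\}\le2DmM\le S$ states.

The cells receive independent types. A cell is a \emph{decoy} with probability $\kappa\le1/2$, specified below. Otherwise its type is a uniform even $j$ with probability $\omega$, and a uniform odd $j$ with probability $1-\omega$. A cell moves to itself, $y^+$, $y^-$, $z^+$ or $z^-$. For type $j$, the five probabilities are the entries of $A_j+X_jB^\zeta$, where
\begin{align*}
A_j&=\Big(1-p,\ \frac{p(1-u_j)}2,\ \frac{p(1-u_j)}2,\ \frac{p(u_j+\eta)}2,\ \frac{p(u_j-\eta)}2\Big),\\
B^\zeta&=\frac{p\eta}{2}\,(0,\ \zeta,\ -\zeta,\ -1,\ 1).
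\end{align*}
This is a probability vector for every $j$, and a cell of type $0$ never moves to $z^\pm$. The Bellman equation at a cell of any type $j$ is $V=\gamma\{(1-p)V+p\zeta\eta\}$. Its solution is
$$
V=\zeta\eta_1,\qquad\text{where }\ \eta_1=\frac{\gamma p\eta}{1-\gamma+\gamma p}\in[\eta/3,\eta].
$$
A decoy has the probabilities $(\frac15,\frac15,\frac15,\frac15+\eta_2,\frac15-\eta_2)$, with $\eta_2=\eta_1(1-\gamma/5)/(2\gamma)\le\eta$. These exceed $1/6$, do not depend on $\zeta$, and give the same value $\zeta\eta_1$.

In each group, state $i$ of layer $h$ moves to state $\tau_h(i)$ of the next layer, the cells being layer $D+1$. The permutations $\tau_1,\ldots,\tau_{D-1}$ are independent and uniform. We choose $\tau_D$ so that $\tau_D\circ\cdots\circ\tau_1$ is the lexicographically first permutation that sends $1,\ldots,G_0$ to cells of type $0$. If there are too few such cells, we make the product the identity. In either case, any $D-1$ of the permutations are independent and uniform, independently of the types and the parameters.

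The first $G_0$ states of the first layer of each group are the \emph{entrances}. Action $1$ at the start state leads to the waiting state. From there the process moves to a uniformly chosen entrance of the block with probability $q/H$, and otherwise stays put.

All cells of a block have the same value. So $Q^*$ depends only on the signs, as required, and
$$
\varepsilon_0=\frac H2\cdot\gamma\cdot\frac{\gamma q}{1+\gamma q}\cdot\gamma^D\eta_1\ge\frac{\gamma^DHq\eta}{36}.
$$
To bound this from below, note that $\lambda HCS/n=\min\{H,\lambda_0HCS/n\}$ and $\lambda/\beta\ge\lambda_0$. Therefore
$$
q\eta=\min\bigg\{\frac{q}{16D^2},\ \frac{c_0S^{-1/D}\rho_m\phi}{D\beta}\bigg\}\ge\frac{c}{D^6}\min\bigg\{1,\ \lambda_0S^{-1/D}\rho_m\frac{HCS}{n}\bigg\}.
$$
Since $\lambda_0\ge cS^{-1/D}/(D^3\log S)$ and $\rho_m\ge c\rho/(D\log S)$, we obtain
\begin{equation}\label{eq:gap}
\varepsilon_0\ge c\,\frac{\gamma^D}{D^{6}}\min\bigg\{H,\ \frac{S^{-2/D}}{D^3\log S}\cdot\frac{\rho_mH^2CS}{n}\bigg\}\ge c\,\Gamma .
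\end{equation}

\paragraph{Sampling and coverage.} Assign intensity $2n$ to each of $y^\pm$, and $2n/m$ to each start state and each waiting state. Assign $\Lambda$ to each decoy, $\lambda$ to every other state in a group, and zero to all remaining states. Here
$$
(\kappa,\Lambda)=\Big(\frac{K}{100S},\,1\Big)\ \text{ if $\mu$ is unknown},\qquad(\kappa,\Lambda)=\Big(\frac12,\,\lambda\Big)\ \text{ if $\mu$ is known}.
$$
Let $\mu$ draw a state in proportion to its intensity and an action uniformly. In the second case $\mu$ is the same for all instances, so revealing it is harmless. In both cases,
\begin{equation}\label{eq:decoy}
\frac{\lambda^4}{\kappa\Lambda^2}\le\frac{100\beta^4S}{K}.
\end{equation}

Call an instance \emph{valid} if every group has at least $G_0$ cells of type $0$ and the decoys have total intensity at most $n$. A cell has type $0$ with probability at least $1/(4D^3)$. By Chernoff's bound, the first requirement fails with probability at most $Se^{-G_0/4}\le0.01$. The second always holds for known $\mu$, because $S\lambda\le n$. For unknown $\mu$ it fails with probability at most $0.01$, by Markov's inequality.

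In a valid instance the total intensity lies in $[8n,10n]$, so $\mu(s,a)$ is at least the intensity of $s$ divided by $20n$. Since $C\ge10$, this gives coverage at $y^\pm$, at the start states and at the waiting states. Only cells of type $0$ are reachable, so the states $z^\pm$ are not. A given layer state is occupied at a given time with probability at most $8D^3q/(HmM)$. Summing over the time of arrival, a given cell is occupied with probability at most
$$
\frac{8D^3q}{HmMp}\le\frac{32D^4\phi}{HS}=\frac{C\lambda}{20n}.
$$
Every valid instance therefore belongs to $\Theta(\cF,C)$.

\paragraph{Reduction to independent records.} Draw at each state an independent Poisson number of transitions, with mean equal to its intensity. There are fewer than $n$ in all with probability at most $(8e^{-7})^n\le0.01$. Otherwise a random subsample of size $n$ is an independent sample from $\mu$, to which any procedure can be applied. Call the list of next states observed at a cell its \emph{record}.

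We make two changes to these data. First, in any group in which all $D$ layers are sampled, we replace the permutations by fresh uniform ones. Second, if a cell other than a decoy has more than $D$ transitions, we replace its record by a special symbol. Each change is needed with probability at most $S(G\lambda_0)^D=0.01$. After the changes, the data outside the cells are independent of the records and of the block parameters. Invalid instances, a short sample and the two changes have total probability at most $0.05$. So it suffices to show that every procedure fails with probability at least $0.15$ on the modified data, under some prior on the block parameters.

Given the parameters, the records are independent. In a block with parameters $(\zeta,\omega)$, their common law is affine in $\omega$. It has the form $R+\omega E^\zeta$, where $E^\zeta$ is a signed measure of total mass zero. The law $R$, which corresponds to $\omega=0$, does not depend on $\zeta$.

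\begin{lemma}\label{lem:chi}
Summing over all records $o$, we have $\sum_oE^\zeta(o)^2/R(o)\le c\,(p\eta)^4\lambda^4/(\kappa\Lambda^2)$.
\end{lemma}

Put $\vartheta=10^{-4}D^{-2}S^{-1/D}$. By \eqref{eq:decoy} and $M\le S/m$, the sum in Lemma \ref{lem:chi} is at most $c(\beta p\eta/\rho_m)^4/M$. We choose $c_0$ so small that this is at most $\vartheta^2/M$. Expand the law of the records of a block as
\begin{equation}\label{eq:expand}
(R+\omega E^\zeta)^{\otimes M}=\sum_{k=0}^M\omega^kF_k^\zeta .
\end{equation}
Here $F_k^\zeta$ is the sum of the $\binom Mk$ products that have $k$ factors $E^\zeta$. Because $E^\zeta$ has mass zero, the densities of these products are orthogonal in $L_2(R^{\otimes M})$. Hence
$$
\|F_k^\zeta\|_1^2\le\binom Mk\Big(\frac{\vartheta^2}M\Big)^k\le\vartheta^{2k}.
$$
In particular, flipping the sign of one block changes the law of the modified data by at most $2\vartheta$ in total variation.

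\paragraph{Optimization.} Take independent uniform signs and $\omega=1$ in every block. By \eqref{eq:targets} and \eqref{eq:assouad}, the regret is at least $\varepsilon_0/4$ with probability at least $1/4$. By \eqref{eq:gap}, this proves the second inequality of the theorem.

\paragraph{Evaluation.} Independent uniform signs would average out in $J(\pi)$. We instead construct two priors, indexed by $\theta=\pm1$, with two properties. The laws of the modified data are within $0.1$ in total variation, and $\theta\sum_\ell\zeta_\ell/m\ge1/8$ with probability at least $0.96$. Given such priors, the sign of $\widetilde J-H/2$ differs from a uniform $\theta$ with probability at least $0.45$. By \eqref{eq:targets}, we then have $|\widetilde J-J(\pi)|\ge\varepsilon_0/8$ with probability at least $0.41$, which completes the proof.

If $m\le1600$, take $\zeta_\ell=\theta$ and $\omega_\ell=1$ for all $\ell$. The total variation is at most $2m\vartheta\le0.08$.

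If $m>1600$, let $k_0=\lceil D/2\rceil$ and define the Fej\'er weights
$$
\varphi_j=\bigg|\sum_{k=0}^{k_0-1}\exp\Big(\frac{\sqrt{-1}\,\pi jk}{2D}\Big)\bigg|^2 .
$$
These are the values at $u_j$ of a polynomial of degree $k_0-1$. Moreover $\varphi_0=k_0^2$ and $\sum_{j\ \rm even}\varphi_j=2Dk_0$. Independently for each block, draw a nonzero even index $j$ with probability proportional to $\varphi_j$, and set $\zeta=-\theta X_j$ and $\omega=2u_j\in[D^{-2},1]$. Apply the second identity in \eqref{eq:moments} and separate the term $j=0$. This gives
$$
\theta\,\EE\zeta=\frac{k_0^2}{2Dk_0-k_0^2}\ge\frac14,\qquad\EE(\zeta\omega^k)=0\quad(1\le k\le D-k_0).
$$
By Chebyshev's inequality, $\theta\sum_\ell\zeta_\ell/m<1/8$ has probability at most $64/m\le0.04$. By \eqref{eq:expand}, the laws of one block under the two priors differ by $\sum_k\EE(\zeta\omega^k)(F_k^+-F_k^-)$, with the expectation taken under $\theta=1$. The term $k=0$ vanishes because $F_0^+=F_0^-$, and so only terms with $k>D/2$ remain. Our choice of $\eta$ in fact gives $c(\beta p\eta/\rho_m)^4\le\vartheta^2S^{-2/D}$, so that $\|F_k^\zeta\|_1\le(\vartheta S^{-1/D})^k\le(10^{-4}S^{-2/D})^k$. The total variation is therefore at most $2\cdot10^{-4}/S$ for one block, and less than $0.1$ for all $m\le S$ blocks.

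\appendix

\section{Concentration Inequalities}\label{app:conc}
Let $\xi_1,\xi_2,\ldots$ be independent copies of a variable $\xi\in[-1,1]$, attached to the points of a Poisson process of rate $\lambda$ on $[0,1]$. For any bounded function $\phi$,
\begin{equation}\label{eq:pgf}
\EE\prod_i\{1+\phi(\xi_i)\}=\exp\{\lambda\EE\phi(\xi)\}.
\end{equation}
Let $A(s)$ be the sum of the $\xi_i$ up to time $s$, and let $v\ge\lambda\EE\xi^2$. Bernstein's inequality, in the form obtained from Doob's inequality for the exponential martingale, states that
\begin{equation}\label{eq:bernstein}
\PP\Big\{\sup_{s\le1}|A(s)-s\lambda\EE\xi|\ge y\Big\}\le2\exp\Big(-\frac{y^2}{2v+2y/3}\Big).
\end{equation}
If $Y_1,\ldots,Y_T\in[0,1]$ are adapted, with conditional means at most $a$, then $\EE\exp(\sum_iY_i)\le e^{2Ta}$. Hence
\begin{equation}\label{eq:chernoff}
\PP\Big\{\sum_iY_i>2Ta+z\Big\}\le e^{-z}.
\end{equation}
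Finally, let $Z$ have subgaussian tails with absolute constants. Then \citep[Proposition 2.5.2 and Lemma 2.6.8]{vershynin}
\begin{equation}\label{eq:subg}
\EE e^{s(Z-\EE Z)}\le e^{cs^2}\quad(s\in\mathbb R),\qquad\EE e^{sZ^2}\le e^{cs}\quad(0\le s\le1/c).
\end{equation}

\section{Proof of Lemma \ref{lem:trunc}}
Fix $B\subseteq\cX$, and let $p_B$ be the probability that a complete episode visits $B$. For $x\in B$, let $\phi(x)$ be the probability that an episode started at $x$ makes no later visit to $B$. Set $\phi=0$ outside $B$. Decomposing according to the last visit to $B$ gives
$$
\cG\phi\le1,\qquad H\sum_xd^\pi(x)\phi(x)=p_B .
$$
Let $\Phi_i$ be the sum of $\phi$ over the $i$th complete episode. We bound its moments by Khasminskii's argument. We have $\Phi_i^k\le k!\sum_{h_1\le\cdots\le h_k}\phi(x_{h_1})\cdots\phi(x_{h_k})$. Summing over $h_k,\ldots,h_2$ in turn, with the Markov property and $\cG\phi\le1$, gives $\EE\Phi_i^k\le k!\,p_B$. Hence $\EE e^{\Phi_i/2}\le1+p_B$.

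On the other hand, coverage gives $\sum_x\lambda_x\phi(x)\ge np_B/(8HC)\ge8Tp_B$. Since $1-e^{-y/2}\ge3y/8$ on $[0,1]$, it follows that $\EE\exp\{-\sum_xn_x\phi(x)/2\}\le e^{-3Tp_B}$. The counts are independent of the complete episodes, so
\begin{equation}\label{eq:supply}
\PP\Big\{\sum_i\Phi_i\ge\sum_xn_x\phi(x)\Big\}\le e^{-2Tp_B}.
\end{equation}

Let $\widehat B$ be the set of pairs at which some episode is truncated. The complete episodes visit each $x\in\widehat B$ at least $n_x$ times. Thus $\widehat B=B$ implies the event in \eqref{eq:supply}. By a union bound over at most $2^S$ sets, $Tp_{\widehat B}\le S+z$ with probability at least $1-e^{-z}$.

For a fixed $B$ with $Tp_B\le S+z$, \eqref{eq:chernoff} shows that more than $3(S+z)$ complete episodes visit $B$ with probability at most $e^{-S-z}$. A second union bound completes the proof, because every truncated episode visits $\widehat B$.

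\section{Proof of Lemma \ref{lem:mgf}}
Drop the subscript $x$ and write $t$ for $tb_x$. For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. By \eqref{eq:pgf} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\EE e^{-U}\le\EE\exp(-t\psi\alpha+2t^2\psi^2v)\le\big(\EE e^{-2t\psi\alpha}\big)^{1/2}\big(\EE e^{4t^2\psi^2v}\big)^{1/2}.
\end{equation}

\paragraph{Fluctuations of $\psi$.} Realize the second batch at $x$ as a Poisson process on $[0,1]$ with partial sums $A(s)$. Then $\psi=A(\tau)/W$, where $\tau=1\wedge\inf\{s:|A(s)|>2W\}$. Put
$$
\Xi=|W-w|\vee\sup_{s\le1}|A(s)-\alpha s|.
$$
Apply \eqref{eq:bernstein} to $A$ and to the two sums that define $W$. This gives
\begin{equation}\label{eq:Xi}
\PP(\Xi\ge y)\le6\exp\{-y^2/(10w)\},\qquad0\le y\le w.
\end{equation}
If $\Xi\le w/4$, then $W\ge3w/4$ and $\sup_s|A(s)|\le5w/4<2W$. In that case $\tau=1$ and $|\psi-\alpha/w|\le3\Xi/w$. In every case $|\psi-\alpha/w|\le4$. Therefore $Z=\sqrt w(\psi-\alpha/w)$ satisfies $|Z|\le16\{\Xi\wedge(w/4)\}/\sqrt w$. By \eqref{eq:Xi}, $\PP(|Z|\ge y)\le6e^{-y^2/2560}$ for all $y\ge0$, so \eqref{eq:subg} applies to $Z$.

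\paragraph{Mean of $\psi$.} Optional stopping, conditionally on $W$, gives $\EE\psi=\alpha\,\EE(\tau/W)$. We claim that $\EE(\tau/W)\ge c_4/w$.

If $w\ge400$, then \eqref{eq:Xi} shows that $\Xi\le w/4$ with probability at least $1/2$. On this event $\tau/W\ge4/(5w)$.

If $w<400$, note that $\EE W\le w+\sqrt v\le2w$, so $W\le4w$ with probability at least $1/2$. Put $s_0=1/800$. By Kolmogorov's inequality, $\sup_{s\le s_0}|A(s)-\alpha s|<1$ with probability at least $1-vs_0\ge1/2$, independently of $W$. On this event $|A(s)|<2\le2W$ for $s\le s_0$, and so $\tau\ge s_0$. This proves the claim, and hence $\alpha\EE\psi\ge c_4g^2$.

\paragraph{Conclusion.} Since $\psi\alpha=g^2+gZ$, \eqref{eq:subg} gives
$$
\log\EE e^{-2t\psi\alpha}\le-2c_4tg^2+ct^2g^2 .
$$
Since $\psi^2v\le(g+Z)^2\le2g^2+2Z^2$, it also gives $\log\EE e^{4t^2\psi^2v}\le8t^2g^2+ct^2$ for small $t$. When $\lambda\le1$ we use a different bound. In that case $v\le\lambda$, and $\psi=0$ unless the second batch has a transition at $x$. Thus
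$$
\EE e^{4t^2\psi^2v}\le1+\lambda\big(e^{36t^2\lambda}-1\big)\le\exp(72t^2\lambda^2).
$$
Substitute these bounds into \eqref{eq:cs}. For $t_0$ small enough, the terms in $t^2g^2$ are absorbed by half of the negative term, and the lemma follows.

\section{Proof of Lemma \ref{lem:chi}}
The measure $E^\zeta$ vanishes on the special symbol and on records of length greater than $D$. On records of length $k\le D$ it equals
$$
(1-\kappa)\,\frac{e^{-\lambda}\lambda^k}{k!}\cdot\frac1{2D}\bigg\{\sum_{j\ \rm even}(A_j+X_jB^\zeta)^{\otimes k}-\sum_{j\ \rm odd}A_j^{\otimes k}\bigg\}.
$$
Expand the first tensor power, and recall that $A_j$ is affine in $u_j$. By the first identity in \eqref{eq:moments}, the terms with no factor $B^\zeta$ cancel the sum over odd $j$. By the second identity, the terms with exactly one such factor add up to zero. In particular, $E^\zeta$ vanishes for $k\le1$.

We have $\|A_j\|_1\le1+\eta$ and $\|B^\zeta\|_1=2p\eta$. For each $j$, the remaining terms therefore have total $\ell_1$ norm at most
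$$
\binom k2(2p\eta)^2(1+3\eta)^{k-2}\le3k^2(p\eta)^2 .
$$
The decoys alone give each record of length $k$ a probability of at least $\kappa e^{-\Lambda}\Lambda^k6^{-k}/k!$ under $R$. Since $\lambda\le\Lambda\le1$, we conclude that
$$
\sum_o\frac{E^\zeta(o)^2}{R(o)}\le\frac{9e(p\eta)^4}{\kappa}\sum_{k\ge2}\frac{k^46^k}{k!}\Big(\frac{\lambda^2}{\Lambda}\Big)^k\le\frac{c\,(p\eta)^4\lambda^4}{\kappa\Lambda^2}.
$$

\end{document}
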